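# Growth transformations for differentiable functions: a proof by one substitution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Discriminative training of Gaussian models often relies on the extended Baum–Welch formulae. They descend from the Baum–Eagon inequality [3] and its version for rational functions [5]; for the passage to means and variances see Normandin [11]. The formulae contain a free constant $C$. Kanevsky [7] proved that, away from their fixed points, they increase the objective once $C$ is large. He treated rational objectives by discretization (his Theorem 2). He treated general, sufficiently smooth objectives by linearization and series expansion, and found the leading term $T/C$ of the increase (his Theorem 3). Other treatments use auxiliary functions [2], [6], [9] or compare the formulae with a gradient step [10], [13].

This paper proves both theorems, for every objective that is differentiable at the current point, without expanding the new parameters and without computing the gradient of a Gaussian. The formulae prescribe the new expectation of every quadratic polynomial. The first-order change of the log-density is itself a quadratic polynomial. Substituting it into the formulae shows that the rate of growth is the integral of a square, and Kanevsky's expression for $T$ is Parseval's identity for this integral. The same argument covers full covariance matrices, which were the subject of a separate report [8], and discrete parameters. The remainder $o(1/C^2)$ printed in [7, Theorem 3] is false even for a linear objective, and we prove the sharp remainder in its place.

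**Acknowledgement** The ingredients are borrowed. Reading the formulae as a rule for moments goes back to their derivations in [11], [6]. Differentiating an expectation by means of the log-density is the classical step in the Cramér–Rao inequality. That moment matching is, to first order, an orthogonal projection or a natural gradient step is known in information geometry [1]. The closest statements are those of Brigo and Pistone [4, Theorem 4.2] and of Ollivier, Arnold, Auger and Hansen [12, Theorems 10 and 12]. Our Lemma 1 is an elementary instance of that principle, and our contribution is the short deduction of Kanevsky's theorems. No result from the references is used in the proofs.

## 2 Transformation formulae for continuous parameters

Let $y_1,\dots,y_K$ be real training data. For $j=1,\dots,m$ let $p_j$ be the Gaussian density with mean $\mu_j$ and variance $\sigma_j^2>0$, and put $x_{ij}=p_j(y_i)$. Let $R$ be a real function defined near $x=\{x_{ij}\}$ and differentiable at $x$. Define the weights

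$$c_{ij}=x_{ij}\frac{\partial R}{\partial x_{ij}}(x), \tag{1}$$

which may have either sign. The transformation is

$$\hat\mu_j=\frac{\sum_i c_{ij}y_i+C\mu_j}{\sum_i c_{ij}+C},\qquad
\hat\sigma_j^2=\frac{\sum_i c_{ij}y_i^2+C(\mu_j^2+\sigma_j^2)}{\sum_i c_{ij}+C}-\hat\mu_j^2 . \tag{2}$$

For large $|C|$ the new variances are positive, since they tend to the old ones. We write $\hat x_{ij}$ for the value at $y_i$ of the new $j$-th density.

Let $\Phi(\theta)$ denote $R(\{p_j(y_i)\})$ as a function of $\theta=\{\mu_j,\sigma_j\}$. Adapting a term of [7], we call the objective *good with exponent* $\delta$, where $0<\delta\le1$, if at the current $\theta$

$$\Phi(\theta+h)-\Phi(\theta)=\nabla\Phi(\theta)\cdot h+O(|h|^{1+\delta})\qquad(h\to0). \tag{3}$$

A larger exponent implies exponent $1$. Condition (3) is needed only for part (c) below.

**Theorem 1** *Let $R$ be differentiable at $x$.*

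*(a) Either (2) leaves all parameters unchanged for all sufficiently large $C$, or $R(\hat x)>R(x)$ for all sufficiently large $C$.*

*(b) As $|C|\to\infty$,*

$$R(\hat x)-R(x)=T/C+o(1/|C|), \tag{4}$$

*where*

$$T=\sum_j\left\{\frac{\big[\sum_i c_{ij}(y_i-\mu_j)\big]^2}{\sigma_j^2}+\frac{\big[\sum_i c_{ij}\big((y_i-\mu_j)^2-\sigma_j^2\big)\big]^2}{2\sigma_j^4}\right\}. \tag{5}$$

*The two cases in (a) are $T=0$ and $T>0$ respectively.*

*(c) If the objective is good with exponent $\delta$, the remainder in (4) is $O(|C|^{-1-\delta})$.*

*Remark:* Part (a) for rational $R$ gives [7, Theorem 2]. Parts (b) and (c) for $m=1$ give [7, Theorem 3] with the remainder corrected (see the Appendix). The hypothesis "(55) or (56)" of that theorem says exactly that $T>0$. We use differentiability of $R$ only through the chain rule $d\Phi=\sum c_{ij}\,d\log x_{ij}$, on which [7, Lemma 1] also rests. As in [7], the required size of $C$ depends on $R$, the data and the current parameters.

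## 3 Moment principle

In this section we fix one Gaussian $p$ and omit the index $j$. Put $c=\sum_i c_i$ and $t=1/C$. The right sides of (2) are rational functions of $t$ with values $\mu$ and $\sigma^2$ at $t=0$. For $t$ near $0$ they therefore define a smooth family of Gaussian densities $p_t$ with $p_0=p$.

The two formulae (2) are the cases $f=y$ and $f=y^2$ of

$$\int f\,p_t\,dy=\frac{\int f\,p\,dy+t\sum_i c_i f(y_i)}{1+tc}. \tag{6}$$

The case $f=1$ is trivial, so by linearity (6) holds for every polynomial $f$ of degree at most $2$.

Let $V$ be the space of such polynomials with $\int fp\,dy=0$, with the inner product $\langle f,g\rangle=\int fg\,p\,dy$. Define the *score*

$$s(y)=\frac{\partial}{\partial t}\log p_t(y)\Big|_{t=0},\qquad\text{so that}\qquad \frac{\partial p_t}{\partial t}\Big|_{t=0}=s\,p .$$

**Lemma 1** *The score $s$ belongs to $V$, and*

$$\sum_i c_i f(y_i)=\langle f,s\rangle\qquad\text{for all } f\in V. \tag{7}$$

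*Proof*
The function $\log p_t$ is a quadratic polynomial in $y$ with coefficients smooth in $t$. Hence $s$ is a polynomial of degree at most $2$. Also $|\partial_t p_t(y)|\le Me^{-\kappa y^2}$ for some $M,\kappa>0$ and all small $|t|$, so we may differentiate (6) under the integral sign. At $t=0$ we get

$$\int f\,s\,p\,dy=\sum_i c_i f(y_i)-c\int f\,p\,dy .$$

For $f=1$ this says that $s\in V$. For $f\in V$ it is (7). Q.E.D.

## 4 Proof of Theorem 1

We restore the index $j$.

**Step 1. Growth.** Apply the chain rule, and then substitute $f=s_j$ in (7):

$$\frac{d}{dt}R(\hat x)\Big|_{t=0}=\sum_j\sum_i c_{ij}\,s_j(y_i)=\sum_j\langle s_j,s_j\rangle_j . \tag{8}$$

If some $s_j\neq0$, this derivative is positive, so $R(\hat x)>R(x)$ for all small $t>0$.

If all $s_j=0$, then (7) and (6) show that every $f\in V_j$ still has mean zero under the new $j$-th density. Taking $f=y-\mu_j$ and $f=(y-\mu_j)^2-\sigma_j^2$ gives $\hat\mu_j=\mu_j$ and $\hat\sigma_j=\sigma_j$. This proves (a).

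**Step 2. The value of $T$.** Put $u=(y-\mu_j)/\sigma_j$. Its first four moments under $p_j$ are $0,1,0,3$, so the Hermite polynomials $h_1=u$ and $h_2=(u^2-1)/\sqrt2$ form an orthonormal basis of $V_j$. By Parseval's identity and (7),

$$\langle s_j,s_j\rangle_j=\sum_k\langle h_k,s_j\rangle_j^2=\sum_k\Big[\sum_i c_{ij}h_k(y_i)\Big]^2 . \tag{9}$$

This is the $j$-th term of (5). So the derivative (8) equals $T$, which proves (b).

**Step 3. The remainder.** The new parameters are smooth in $t$, so $\hat\theta-\theta=tv+O(t^2)$ for some vector $v$. By (3), $R(\hat x)-R(x)=t\,\nabla\Phi(\theta)\cdot v+O(|t|^{1+\delta})$. By (b) the coefficient of $t$ is $T$. This proves (c). Q.E.D.

## 5 Generalization

The argument rests on one property of the model: the score is among the functions for which (6) holds. Two other models have this property.

### 5.1 Full covariance matrices

Let $y_i\in\mathbb R^d$, and let $p_j$ be Gaussian with mean $\mu_j$ and positive definite covariance $S_j$. Keep the weights (1) and the formula for $\hat\mu_j$, and put

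$$\hat S_j=\frac{\sum_i c_{ij}y_iy_i^{\top}+C(\mu_j\mu_j^{\top}+S_j)}{\sum_i c_{ij}+C}-\hat\mu_j\hat\mu_j^{\top}. \tag{10}$$

Growth in this setting is due to Kanevsky [8].

**Theorem 2** *Let $R$ be differentiable at $x$, and put $u_{ij}=S_j^{-1/2}(y_i-\mu_j)$. Then (a), (b) and (c) of Theorem 1 hold for the parameters $\theta=\{\mu_j,S_j\}$, with*

$$T=\sum_j\Big\{\Big|\sum_i c_{ij}u_{ij}\Big|^2+\frac12\Big\|\sum_i c_{ij}\big(u_{ij}u_{ij}^{\top}-I\big)\Big\|^2\Big\}, \tag{11}$$

*where $\|\cdot\|^2$ is the sum of the squares of the matrix entries.*

*Proof*
For small $|t|$ the matrix $\hat S_j$ is positive definite by continuity. The transformation says that (6) holds for all polynomials of degree at most $2$ in $d$ variables, and $\log p_t$ is such a polynomial. So Sections 3 and 4 apply with $V$ the space of these polynomials with mean zero. In the coordinates $u=S_j^{-1/2}(y-\mu_j)$, an orthonormal basis consists of $u_a$, $(u_a^2-1)/\sqrt2$ and $u_au_b$ with $a<b$. For this basis (9) is the $j$-th term of (11). Q.E.D.

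For models with diagonal covariances one keeps only the diagonal of (10). The same proof applies to polynomials without mixed terms, and only diagonal matrix entries are counted in (11).

### 5.2 Discrete parameters

Let $z=\{z_{ij}\}$ satisfy $z_{ij}\ge0$ and $\sum_i z_{ij}=1$ for each $j$. For a function $F$ differentiable at $z$ put

$$g_{ij}=\frac{\partial F}{\partial z_{ij}}(z),\qquad \bar g_j=\sum_i z_{ij}g_{ij},\qquad \hat z_{ij}=\frac{z_{ij}(g_{ij}+C)}{\bar g_j+C}. \tag{12}$$

The next statement recovers [7, Theorem 1].

**Theorem 3** *Let $F$ be differentiable at $z$, and let $\hat z\ne z$ for large $|C|$. Then $F(\hat z)-F(z)$ has the sign of $C$ for all sufficiently large $|C|$.*

*Proof*
Zero coordinates stay zero, so we discard them. Fix $j$ and regard $i\mapsto z_{ij}$ as a density on a finite set, with weights $c_i=z_{ij}g_{ij}$. Then (12) says that (6), with sums in place of integrals, holds for every function $f$ on this set. Hence Lemma 1 and (8) hold with $V$ the space of all functions of mean zero. If all scores vanished, (7) and (6) would give $\hat z=z$. So the derivative of $F(\hat z)$ in $t=1/C$ at $t=0$ is positive. Q.E.D.

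## 6 Comparison of proofs

*Discretization and auxiliary functions.* The first proof in [7] discretizes the Gaussians, adds a polynomial to make all coefficients positive, applies Jensen's inequality and solves a system of moment equations. The approaches of [2], [6], [9] construct an auxiliary function and must relate its increase to that of the objective. None of these constructions occurs above.

*Calculation in coordinates.* The second proof in [7] consists of a linearization lemma and the expansions (61)–(79) of that paper. Viewing the update as a rescaled gradient step, as in [13], [10], shortens it and gives the shortest earlier route known to us. Condensed as far as we can, for one Gaussian in any dimension, this route puts

$$\varepsilon=\frac1{C+c},\qquad a=\sum_i c_i(y_i-\mu),\qquad B=\sum_i c_i\big[(y_i-\mu)(y_i-\mu)^{\top}-S\big]$$

and establishes four formulae:

$$\hat\mu-\mu=\varepsilon a,\qquad \hat S-S=\varepsilon B-\varepsilon^2aa^{\top},\qquad \nabla_\mu\Phi=S^{-1}a,\qquad \nabla_S\Phi=\tfrac12S^{-1}BS^{-1}.$$

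It then pairs the increments with the gradients and checks the sign. Positivity appears because two separate calculations produce the same $a$ and $B$.

Our proof needs none of the four formulae. It replaces them by one differentiation of the scalar identity (6) under the integral sign. The score is never computed, and growth is proved before any formula for $T$ is known. For $d=1$ the condensed calculation is also short, so the saving there is in computation more than in length. For $d>1$ we also avoid differentiating a determinant and a matrix inverse.

*Natural gradient.* Growth can also be derived from the theory of exponential families [1], [12]. One introduces natural and expectation parameters, identifies the Jacobian between them with the Fisher matrix, proves this matrix positive definite, and recognizes (2) as a natural gradient step. That is the geometry behind (8). The substitution $f=s$ reaches the conclusion without the two parametrizations, the matrix or its inverse.

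## 7 Appendix

We show that the remainder in Theorem 1(c) cannot be improved. Take one Gaussian with $\mu=0$, $\sigma=1$, one observation $y_1=0$, and the linear objective $R=\sqrt{2\pi}\,x_{11}$. Then $c_{11}=1$, $T=1/2$, $\hat\mu=0$ and $\hat\sigma^2=C/(C+1)$. Therefore

$$R(\hat x)-R(x)=\sqrt{1+1/C}-1=\frac1{2C}-\frac1{8C^2}+O(C^{-3}).$$

This example satisfies the hypotheses of [7, Theorem 3], so the term $o(1/C^2)$ in formula (57) of that paper cannot stand. It also shows that (c) is sharp for $\delta=1$.

For $0<\delta<1$ replace $R$ by $R+|R-1|^{1+\delta}$. The new objective is differentiable, is good with exponent $\delta$, and has the same $c_{11}$ and $T$. Its remainder is asymptotic to $(2C)^{-1-\delta}$ as $C\to+\infty$.
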